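\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{{\bf X}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\I}{{\bf I}}
\newcommand{\Pj}{{\bf P}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\gm}{\gamma}
\newcommand{\go}{\gamma_{0}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}

\title{A Short Proof of Variable Selection Consistency\\
for the $g$-prior in High-dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a normal linear regression with random covariates and unknown error
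variance, in which the number of covariates and the size of the true model grow
as powers of the sample size. The main theorem of Agarwal, Dutta and
Mukhopadhyay states that a $g$-prior, combined with a size-penalized
hierarchical uniform model prior, is variable selection consistent. We give a
short proof. One deterministic inequality bounds the truncated posterior odds of
every wrong model, and the theorem then follows from the $\chi^{2}$ moment
generating function and the binomial theorem. No concentration inequality is
used, and the noise is never controlled uniformly over the models. We also
settle the case of rank-deficient designs, which the original proof passes over.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider $n$ observations of a response that depends linearly, up to Gaussian
error, on an unknown subset of $p$ covariates. A Bayesian procedure puts a prior
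on the subsets and on their regression coefficients. It has \emph{variable
selection consistency} (VSC) if the posterior probability of the true subset
converges in probability to one.

For growing $p$, VSC has been established under several combinations of priors
and design conditions; see \citet{SC2011}, \citet{NH2014}, \citet{YWJ2016} and
\citet{HG2020}. Our subject is the main result (Theorem~1) of \citet{ADM},
hereafter ADM, on the $g$-prior of \citet{Zellner1986}. It allows a random
design and a growing true model, and it assumes separation from the truth only
for wrong models of moderate size. Its proof divides the wrong models into three
classes. It controls the noise by four union bounds, based on Gaussian tails and
the inequality of \citet{LM2000}, and sums the posterior odds over each class by
a separate calculation.

A second line of work uses expectations. \citet{Rossell2022} adds up the
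expected posterior probabilities of the wrong models. He bounds each by
integrating tail inequalities for $\chi^{2}$ and $F$ statistics, separately for
the models that contain the truth and for those that do not. With known variance
and a fractional power of the likelihood, \citet{MMW2017} handle the former
models by the $\chi^{2}$ moment generating function. For generalized linear
models with known dispersion, \citet{LL2026} sum over added covariates by
fractional moments of the odds, and treat omitted covariates and large models by
further arguments.

In this article we prove the theorem of ADM from a single inequality. Let
$r_{\gm}$ be the posterior odds of a model $\gm$ against the true model $\go$,
and let $h$ be their Hamming distance. Let $T$ be the fall in the residual sum
of squares, in units of the error variance, when the covariates of $\gm$ are
added to $\go$. We show that, for a constant $\alpha>1$,
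\[
\min\{1,r_{\gm}\}\le p^{-\alpha h}e^{T/2}.
\]
The truncation at one is what makes this easy. If $T$ is large, the right side
exceeds one and there is nothing to prove. Otherwise $T=o(n)$, and this one fact
both disposes of the unknown variance and prevents the noise from masking an
omitted covariate. Since $T$ is a \emph{central} $\chi^{2}$ variable whether or
not $\gm$ contains $\go$, one expectation then covers all the models.

The surrounding devices are borrowed. Summing expectations and taking fractional
moments are ideas from the papers just cited, and the step
$\min\{1,x\}\le x^{\theta}$ is familiar from \citet{Gallager1965}. Passing from
$\gm$ to $\gm\cup\go$ is standard, and ADM do so for large models. Our
contribution is the displayed inequality, which replaces all the tail estimates.

Section~\ref{sec:model} gives the model and the priors. Section~\ref{sec:vsc}
states the theorem, together with a correction that its original statement needs
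when the design is rank deficient. Section~\ref{sec:disc} is a brief discussion.
The theorems are proved in the Appendix (Section~\ref{sec:app}), and two side
calculations are placed in the Supplement (Section~\ref{sec:supp}).

\subsection{Notations}

\begin{enumerate}
\itemsep0em
\item For positive sequences, $x_{n}\lesssim x_{n}'$ means $x_{n}=O(x_{n}')$,
and $x_{n}\asymp x_{n}'$ means that this holds in both directions.
\item A model is a set $\gm\subseteq\{1,\ldots,p\}$. The corresponding columns
of the $n\times p$ design matrix $\X$ form $\X_{\gm}$. Its rank is $\rho_{\gm}$,
and $\Pj_{\gm}$ is the orthogonal projection onto its column space, with
$\Pj_{\emptyset}={\bf 0}$.
\item The Euclidean norm is $\|\cdot\|$, and ${\bf A}^{+}$ is the Moore--Penrose
inverse of ${\bf A}$.
\item $E[Z;\mE]$ is the expectation of $Z$ times the indicator of the event
$\mE$.
\end{enumerate}

\section{The Regression Model and the Priors}\label{sec:model}

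The data satisfy
\[
\y=\bmu+\eps,\qquad \bmu=\X_{\go}\bbeta_{\go},\qquad
\eps\mid\X\sim N_{n}({\bf 0},\sigma^{2}\I),
\]
where $\sigma^{2}>0$ is fixed and unknown. The design may be random or fixed. We
write $s=|\go|$.

\paragraph{Prior Setup.}
The prior is supported on $\mM=\{\gm:|\gm|\le p_{n}^{\star}\}$, where
$s\le p_{n}^{\star}=o(n/\log n)$. For sequences $k_{n},g_{n}\to\infty$, it is
given by
\begin{equation}\label{eq:prior}
\pi(\gm)\propto k_{n}^{-|\gm|}\binom{p}{|\gm|}^{-1},\quad
\bbeta_{\gm}\mid\X,\sigma^{2}\sim
N\big({\bf 0},g_{n}\sigma^{2}(\X_{\gm}'\X_{\gm})^{+}\big),\quad
\pi(\sigma^{2})\propto\frac{1}{\sigma^{2}}.
\end{equation}

\section{Variable Selection Consistency of the
\texorpdfstring{$g$}{g}-prior}\label{sec:vsc}

The posterior probability of $\gm\in\mM$ is (see Result~\ref{res:ml} in the
Supplement)
\begin{equation}\label{eq:post}
\Pi(\gm)\propto\pi(\gm)\,(1+g_{n})^{-\rho_{\gm}/2}R_{\gm}^{-n/2},
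\qquad R_{\gm}=g_{n}^{-1}\|\y\|^{2}+\|(\I-\Pj_{\gm})\y\|^{2}.
\end{equation}
VSC means that $\Pi(\go)\xrightarrow{p}1$ under the joint law of $(\X,\y)$. Put
$a_{n}=k_{n}\sqrt{1+g_{n}}$ and
\begin{equation}\label{eq:odds}
r_{\gm}=\binom{p}{s}\binom{p}{|\gm|}^{-1}a_{n}^{\,s-|\gm|}
\left(\frac{R_{\go}}{R_{\gm}}\right)^{n/2}.
\end{equation}
Then $r_{\gm}=\Pi(\gm)/\Pi(\go)$ whenever $\X_{\gm}$ and $\X_{\go}$ have full
column rank.

\subsection{Setup and Assumptions}

Let $p\asymp n^{t}$ for some $t>0$. We make the following assumptions.
\begin{enumerate}[({A}1)]
\itemsep0em
\item The set $\go$ is non-random, and $s\asymp n^{b}$ with $0<b<1/3$.
\item For a constant $M_{0}$, we have $\|\bmu\|^{2}<M_{0}ns$ with probability
tending to one.
\item Let $K_{n}\asymp n^{1-b-\eta}$ with $0<\eta<1/4$, and let
$\mM_{2}'=\{\gm:\go\nsubseteq\gm,\ |\gm|\le K_{n}\}$. For a constant $\delta>0$,
with probability tending to one,
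\begin{equation}\label{eq:sep}
\|(\I-\Pj_{\gm})\bmu\|^{2}>\delta n\qquad\text{for all }\gm\in\mM_{2}'.
\end{equation}
\end{enumerate}
These are the assumptions of ADM, except that ADM require the probabilities in
(A2) and (A3) to approach one exponentially fast. Note that $s=o(K_{n})$,
because $1-b-\eta>5/12>b$.

\subsection{Main Result}

\begin{theorem}[Variable Selection Consistency]\label{thm:vsc}
Assume (A1)--(A3) and $s=o(g_{n})$, and suppose that
\[
\text{(i)}\ \ \log(k_{n}^{2}g_{n})=o(n^{1-b}),\qquad
\text{(ii)}\ \ k_{n}^{2}g_{n}\gtrsim p^{2(1+\lambda)}\ \text{ for some }
\lambda>b/t.
\]
Then, whatever the ranks of the matrices $\X_{\gm}$,
\begin{equation}\label{eq:sum}
\sum_{\gm\in\mM\setminus\{\go\}}r_{\gm}\xrightarrow{p}0.
\end{equation}
In particular, VSC holds if, with probability tending to one, $\X_{\gm}$ has
full column rank for every $\gm\in\mM$.
\end{theorem}

The proof is in Section~\ref{sec:proof1}. The rank condition is automatic when
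$\X$ has a density.

\begin{remark}\label{rm:weak}
With a small change in the counting, the proof works when (ii) is weakened to
$k_{n}^{2}g_{n}\gtrsim p^{2\lambda}$, $\lambda>b/t$ (see
Section~\ref{sec:weak}). For models containing the truth, a threshold of this
kind already appears in \citet{Rossell2022}.
\end{remark}

\subsection{Rank-deficient Designs}

ADM state VSC without a rank condition. However, their proof begins by replacing
$\rho_{\gm}$ with $|\gm|$ in \eqref{eq:post}, and the limit it goes on to treat
is exactly \eqref{eq:sum}. The replacement matters, because a redundant column
leaves the integrated likelihood unchanged \citep{LC2018,BBGR2021} and is
penalized only by the model prior. The next theorem determines when the
statement is true for all designs.

\begin{theorem}\label{thm:rank}
Let $p$, $s$, $k_{n}$ and $g_{n}$ be as in Theorem~\ref{thm:vsc}.
\begin{enumerate}[(a)]
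\itemsep0em
\item If $s/k_{n}\to0$, then VSC holds for every design satisfying (A2) and
(A3).
\item Let $\min\{p,p_{n}^{\star}\}-s\to\infty$. If $s/k_{n}\not\to0$, then VSC
fails for some design satisfying (A2) and (A3). For $k_{n}=\log n$ and
$g_{n}=p^{2(1+\lambda)}$, there is such a design with all columns of norm
$\sqrt{n}$ and $\Pi(\go)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof2}. Thus the original statement, read
literally, is false for some exactly collinear designs. It holds for all the
permitted $(k_{n},g_{n})$ under full rank, and for all designs precisely when
$s=o(k_{n})$.

\section{Discussion}\label{sec:disc}

The proof gives each hypothesis one task. Assumption (A2) and $s=o(g_{n})$ make
$R_{\go}/n$ a consistent estimate of $\sigma^{2}$. Condition (ii) makes each
extra covariate cost a factor larger than $p$. Assumption (A3) and condition (i)
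make the signal lost by a small wrong model outweigh the penalty it saves. For a
large model that saving is negligible, because $s=o(K_{n})$. Finally,
$p_{n}^{\star}=o(n/\log n)$ ensures that only values $T=o(n)$ need attention.

The group screening and mixing time theorems of ADM concern algorithms and rest
on other assumptions. They are not treated here.

\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:vsc}}\label{sec:proof1}

Rescaling $\y$ changes neither $\Pi$ nor $r_{\gm}$, so let $\sigma=1$. Fix
$\alpha$ with $1<\alpha<1+\lambda-b/t$, and put $L=\log\{a_{n}/(s+1)\}$. As
$s\asymp p^{b/t}$, conditions (i) and (ii) give
\begin{equation}\label{eq:L}
sL=o(n),\qquad \liminf_{n\to\infty}\frac{L}{\log p}>\alpha.
\end{equation}

We have
$R_{\go}=g_{n}^{-1}\|\y\|^{2}+\|\eps\|^{2}-\|\Pj_{\go}\eps\|^{2}$. The first
term is $O_{P}(ns/g_{n})=o_{P}(n)$ by (A2), the second is $n+o_{P}(n)$ by the
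law of large numbers, and the third has mean at most $s=o(n)$. Hence there are
events $\mE_{n}$, with $P(\mE_{n})\to1$, on which \eqref{eq:sep} holds and
\begin{equation}\label{eq:event}
R_{\go}=n+o(n),\qquad \|\Pj_{\go}\eps\|^{2}=o(n).
\end{equation}
Here and below, $o(\cdot)$ bounds are uniform over $\gm$ and over the outcomes
under consideration.

For $\gm\in\mM\setminus\{\go\}$, write $\gb=\gm\cup\go$ and
\[
m=|\go\setminus\gm|,\quad d=|\gm\setminus\go|,\quad h=m+d,\quad
T=R_{\go}-R_{\gb}=\|(\Pj_{\gb}-\Pj_{\go})\eps\|^{2}.
\]
We claim that, for all large $n$, on $\mE_{n}$,
\begin{equation}\label{eq:key}
\min\{1,r_{\gm}\}\le p^{-\alpha h}e^{T/2}
\qquad\text{for every }\gm\in\mM\setminus\{\go\}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:key}]
We may assume that $T<2\alpha h\log p$, since otherwise the right side is at
least one. As $h\le2p_{n}^{\star}$, this gives $T=o(n)$. By \eqref{eq:event},
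\begin{equation}\label{eq:small}
R_{\gb}=R_{\go}-T=n+o(n),\qquad
\|\Pj_{\gb}\eps\|^{2}=\|\Pj_{\go}\eps\|^{2}+T=o(n).
\end{equation}
With $j=s-m=|\gm|-d$, we have
\begin{equation}\label{eq:binom}
\binom{p}{s}\le p^{m}\binom{p}{j},\qquad
\binom{p}{j}\binom{p-j}{d}=\binom{p}{|\gm|}\binom{j+d}{d}
\le\binom{p}{|\gm|}(s+1)^{d}.
\end{equation}
So the non-random factor in \eqref{eq:odds} is at most $(pa_{n})^{m}e^{-dL}$.
Also $pa_{n}=p(s+1)e^{L}\le e^{3L}$ by \eqref{eq:L}. Therefore
\[
\log r_{\gm}\le-hL+\frac{n}{2}\log\frac{R_{\go}}{R_{\gb}}
+\left\{4mL-\frac{n}{2}\log\frac{R_{\gm}}{R_{\gb}}\right\}.
\]
The middle term is at most $nT/(2R_{\gb})=T/2+o(hL)$.

The term in braces is at most $o(hL)$. Indeed, if $\gm\notin\mM_{2}'$, then
$m=0$ or $h\ge K_{n}-s$. Either way $m=o(h)$, while $R_{\gm}\ge R_{\gb}$. If
$\gm\in\mM_{2}'$, then \eqref{eq:sep} and \eqref{eq:small} give
\[
\sqrt{R_{\gm}-R_{\gb}}=\|(\Pj_{\gb}-\Pj_{\gm})\y\|
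\ge\|(\I-\Pj_{\gm})\bmu\|-\|\Pj_{\gb}\eps\|\ge\sqrt{\delta n}-o(\sqrt{n}).
\]
Thus $R_{\gm}/R_{\gb}\ge1+\delta/2$, and the term in braces is negative because
$mL\le sL=o(n)$.

It follows from \eqref{eq:L} that
$\log r_{\gm}\le T/2-\{1-o(1)\}hL\le T/2-\alpha h\log p$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sum}]
Fix $\theta\in(1/\alpha,1)$. Given $\X$, the variable $T$ is $\chi^{2}$ with
$\rho_{\gb}-\rho_{\go}\le h$ degrees of freedom, so
$E\,e^{\theta T/2}\le(1-\theta)^{-h/2}$. Since $x\le x^{\theta}$ on $[0,1]$,
\eqref{eq:key} yields
\begin{equation}\label{eq:mean}
E\big[\min\{1,r_{\gm}\};\mE_{n}\big]\le u_{n}^{h},\qquad
u_{n}=(1-\theta)^{-1/2}p^{-\alpha\theta}=o(1/p).
\end{equation}
There are $\binom{p}{h}$ subsets at Hamming distance $h$ from $\go$. Hence
\[
E\Big[\sum_{\gm\in\mM\setminus\{\go\}}\min\{1,r_{\gm}\};\mE_{n}\Big]
\le(1+u_{n})^{p}-1\to0.
\]
So the truncated sum tends to zero in probability. Whenever it is less than one,
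it equals the sum in \eqref{eq:sum}. Finally, under full rank,
$\Pi(\go)=(1+\sum_{\gm\ne\go}r_{\gm})^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}\label{sec:proof2}

\begin{proof}[Proof of part (a)]
We work on $\mE_{n}$ with $n$ large. Then $\X_{\go}$ has full column rank, since
otherwise a proper subset of $\go$ would violate \eqref{eq:sep}.

Assign each model in $\mM$ to one of its subsets $\gm$ whose columns form a
basis of its column space. Let $F_{\gm}$ be the family of models assigned to
$\gm$, and let $q=|\gm|$. This family has at most $\binom{p-q}{i}$ members of
size $q+i$. By \eqref{eq:post}, each of them has posterior odds
$r_{\gm}k_{n}^{-i}\binom{p}{q}/\binom{p}{q+i}$ against $\go$. Hence
\[
\frac{\Pi(F_{\gm})}{\Pi(\go)}\le r_{\gm}\sum_{i\ge0}\binom{q+i}{i}k_{n}^{-i}
=r_{\gm}(1-1/k_{n})^{-q-1}.
\]
Put $v_{n}=(1-1/k_{n})^{-s-2}$, which tends to one because $s/k_{n}\to0$. Taking
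$\gm=\go$ gives $\Pi(F_{\go}\setminus\{\go\})\le v_{n}-1$. For $\gm\ne\go$ we
have $q+1\le s+h+1\le(s+2)h$, so
\[
\Pi(F_{\gm})\le\min\{1,v_{n}^{h}r_{\gm}\}\le v_{n}^{h}\min\{1,r_{\gm}\}.
\]
Summing over $\gm$ and using \eqref{eq:mean}, we obtain
\[
E[1-\Pi(\go);\mE_{n}]\le(v_{n}-1)+\{(1+v_{n}u_{n})^{p}-1\}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let the columns of $\X_{\go}$ be orthogonal with norm $\sqrt{n}$, and let their
coefficients equal one. Let every other column equal a vector $\z$ orthogonal to
them. Then $\|\bmu\|^{2}=ns$ and
$\|(\I-\Pj_{\gm})\bmu\|^{2}=n|\go\setminus\gm|$, so (A2) and (A3) hold.

Fix $d\ge1$. For large $n$, the $\binom{p-s}{d}$ models obtained by adding $d$
covariates to $\go$ belong to $\mM$. They satisfy $R_{\gm}\le R_{\go}$, so by
\eqref{eq:post} their total odds against $\go$ are at least
\[
\binom{s+d}{d}k_{n}^{-d}(1+g_{n})^{-\operatorname{rank}(\z)/2}.
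\]
For $\z={\bf 0}$ and $d=1$ this is $(s+1)/k_{n}$, which proves the first
assertion. For the second, take $\|\z\|=\sqrt{n}$ and a fixed
$d>t(1+\lambda)/b$. The bound is then of order
$n^{bd-t(1+\lambda)}(\log n)^{-d}$, which tends to infinity.
\end{proof}

\section{Supplement}\label{sec:supp}

\subsection{The integrated likelihood}

The following standard calculation is included for completeness.

\begin{result}\label{res:ml}
Under the priors \eqref{eq:prior}, the posterior on $\mM$ is given by
\eqref{eq:post}.
\end{result}

\begin{proof}
Given $\gm$, $\X$ and $\sigma^{2}$, the prior makes $\X_{\gm}\bbeta_{\gm}$
centered normal with covariance $g_{n}\sigma^{2}\Pj_{\gm}$. So $\y$ is centered
normal with covariance $\sigma^{2}{\bf V}$, where ${\bf V}=\I+g_{n}\Pj_{\gm}$.
Integrating its density against $d\sigma^{2}/\sigma^{2}$ gives a constant times
$(\det{\bf V})^{-1/2}(\y'{\bf V}^{-1}\y)^{-n/2}$. Here
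$\det{\bf V}=(1+g_{n})^{\rho_{\gm}}$ and
$\y'{\bf V}^{-1}\y=g_{n}R_{\gm}/(1+g_{n})$.
\end{proof}

\subsection{Proof of Remark \ref{rm:weak}}\label{sec:weak}

\begin{proof}
Under the weaker condition, \eqref{eq:L} holds for any fixed $\alpha$ with
$0<\alpha<\lambda-b/t$. In particular, $p^{2}a_{n}\le e^{cL}$ for a constant
$c$. Put $N=p^{m}\binom{p-s}{d}\le p^{h}$. If we keep the factor
$\binom{p-j}{d}\ge\binom{p-s}{d}$ in \eqref{eq:binom}, the non-random factor in
\eqref{eq:odds} is at most $N^{-1}e^{(cm-d)L}$. We claim that, on $\mE_{n}$ and
for large $n$,
\[
\min\{1,r_{\gm}\}\le N^{-1}p^{-\alpha h}e^{T/2}.
\]
This is trivial unless $T<2(1+\alpha)h\log p$. In that case the proof of
\eqref{eq:key} applies to $Nr_{\gm}$, with $c+1$ in place of $4$.

Now fix $\theta\in(1/(1+\alpha),1)$. At most $N$ models share a given pair
$(m,d)$. As in \eqref{eq:mean}, they contribute at most
\[
N^{1-\theta}\{(1-\theta)^{-1/2}p^{-\alpha\theta}\}^{h}\le w_{n}^{m+d},\qquad
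w_{n}=(1-\theta)^{-1/2}p^{1-(1+\alpha)\theta}\to0,
\]
to the expectation of the truncated sum on $\mE_{n}$. The total over
$(m,d)\ne(0,0)$ is at most $(1-w_{n})^{-2}-1\to0$, and \eqref{eq:sum} follows.
\end{proof}

\end{document}
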